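# ON MATRIX SUPPORT FUNCTIONALS OVER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support functional of the graph of $Y\mapsto-\frac12YY^T$, $Y\in\mathbb R^{n\times m}$, is known in closed form when $Y$ ranges over a manifold $AY=B$. Here any finite number of linear inequalities is added. If their normals span a space of dimension at most $m+1$ modulo the equations, exact semidefinite formulas are obtained for the functional, its subdifferential and the closed convex hull of the graph. For $m\ge2$ this bound is optimal: for some polyhedron with dimension count $m+2$, the hull has no semidefinite representation of any size. The closed constraint sets for which the functional is differentiable throughout the interior of its domain are also characterized.

*Mathematics Subject Classification.* 49J52, 90C20, 90C22, 14P10.

*Key words and phrases.* Support function, matrix-fractional function, quadratic programming, polyhedron, subdifferential, spectrahedral shadow.

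## 1 Introduction

Once quadratic problems with linear equations are understood, it is natural to admit inequalities. For a matrix variable $Y\in\mathbb R^{n\times m}$ this leads to

$$\sup_{Y\in\mathcal P}\ \langle X,Y\rangle-\tfrac12\operatorname{tr}(Y^TVY),\qquad \mathcal P:=\{Y\mid AY=B,\ \langle G_i,Y\rangle\le\beta_i\ (i\in I)\},\tag{1}$$

where $I$ is finite and $\mathcal P\ne\emptyset$. As a function of $(X,V)\in\mathbb E:=\mathbb R^{n\times m}\times\mathbb S^n$, the value (1) is the support functional of

$$\mathcal D(\mathcal P):=\{(Y,-\tfrac12YY^T)\mid Y\in\mathcal P\}.$$

Burke and Hoheisel [9, Theorems 4.1 and 4.8] treated the case $I=\emptyset$. They proved that

$$\sigma_{\mathcal D(\mathcal P)}(X,V)=\tfrac12\operatorname{tr}\left(\binom XB^T\begin{pmatrix}V&A^T\\A&0\end{pmatrix}^{\dagger}\binom XB\right)\tag{2}$$

if $V$ is positive semidefinite on $\ker A$ and the columns of $\binom XB$ lie in the range of the bordered matrix. Otherwise the value is $+\infty$. They also computed the subdifferential and proved differentiability on the interior of the domain. Burke, Gao and Hoheisel [8] simplified the description of the closed convex hull and pointed out that the domain need not be closed. Gissler and Hoheisel [13] studied descriptions of this kind for general maps.

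Two lines of work bear on inequalities. The first allows at most $m$ constraints, which may be quadratic. Under a definiteness assumption, Beck [2] showed that the semidefinite relaxation then has the correct value, and Wang and Kılınç-Karzan [22] showed that it gives the convex hull of the epigraph. The second concerns $m=1$. Anstreicher and Burer [1], building on Diananda [10], described the hull for polytopes of dimension at most three. By a theorem of Bodirsky, Kummer and Thom [5], the hull for $\mathbb R^4_+$ has no semidefinite representation.

We measure the inequalities by their *rank*

$$c:=\dim\{Z\mid AZ=0\}-\dim\operatorname{lin}\mathcal P,$$

where $\operatorname{lin}\mathcal P$ is the lineality space. Thus $c$ is the dimension spanned by the functionals $\langle G_i,\cdot\rangle$ on $\{Z\mid AZ=0\}$. Their number is unrestricted, and additional equations may be written as pairs of inequalities. Our results are as follows.

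- If $c\le m+1$, then $\sigma_{\mathcal D(\mathcal P)}$ is given on all of $\mathbb E$ by a bordered matrix formula, minimized over an entrywise nonnegative correction. The hull and the subdifferential are explicit projections of spectrahedra (Theorem 4.1, Proposition 4.2, Theorem 4.3). These formulas use the generators of $\mathcal P$.
- For every $m\ge2$ there are an $n$ and a polyhedron with $c=m+2$ whose hull has no semidefinite representation (Theorem 4.5).
- For an arbitrary nonempty closed constraint set, we give a necessary and sufficient condition for differentiability on the whole interior of the domain (Theorem 4.4).

Section 2 collects background. Section 3 contains the main tool, a nonnegativity certificate for quadratic functions with one positive eigenvalue. The results above are proved in Section 4, and Section 5 gives three applications.

*Notation:* Matrix spaces carry the Frobenius inner product, $e^i$ is a unit vector, and $q_V(Y):=\operatorname{tr}(Y^TVY)$. The *index* of a quadratic form is its number of negative eigenvalues. We write $\operatorname{par}C$ for the subspace parallel to $\operatorname{aff}C$. The horizon cone $C^\infty$ consists of the limits of $t_jy_j$ with $y_j\in C$ and $t_j\downarrow0$.

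## 2 Preliminaries

### 2.1 Tools from polyhedral convexity

Let $\mathcal P$ be a nonempty polyhedron in a Euclidean space, and put

$$L:=\operatorname{lin}\mathcal P,\qquad d:=\dim\mathcal P-\dim L.$$

We fix a Minkowski–Weyl representation

$$\mathcal P=\operatorname{conv}\{E_1,\dots,E_a\}+\operatorname{cone}\{E_{a+1},\dots,E_b\}+\operatorname{span}\{E_{b+1},\dots,E_r\},\tag{3}$$

where $E_{b+1},\dots,E_r$ is a basis of $L$ and $E_{a+1},\dots,E_b\notin L$. Set $\chi:=e^1+\dots+e^a\in\mathbb R^r$ and $E(u):=\sum_iu_iE_i$. Then $\operatorname{aff}\mathcal P=\{E(u)\mid\chi^Tu=1\}$, and $\mathcal P$ is obtained by also requiring $u_1,\dots,u_b\ge0$. Define

$$\mathcal N:=\{N\in\mathbb S^r\mid N_{ij}\ge0\text{ if }i,j\le b,\ \ N_{ij}=0\text{ otherwise}\},$$

$$\mathcal U:=\{U\in\mathbb S^r_+\mid \chi^TU\chi=1,\ \ U_{ij}\ge0\text{ if }i,j\le b\}.$$

The set $\mathcal U$ is the usual doubly nonnegative relaxation, cf. [7].

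For a quadratic function $f$ on $\operatorname{aff}\mathcal P$ there is a unique $\Gamma(f)\in\mathbb S^r$ with

$$u^T\Gamma(f)u=f(E(u))\qquad(\chi^Tu=1).$$

It is linear in $f$, and it is positive semidefinite exactly when $f\ge0$ on $\operatorname{aff}\mathcal P$. Let $q$ be the quadratic part of $f$. If $\chi^Tu=\chi^Tu'=1$, $y=E(u)$ and $y'=E(u')$, then polarization gives

$$2u^T\Gamma(f)u'=f(y)+f(y')-q(y-y').\tag{4}$$

We also use the Frank–Wolfe theorem [12]: a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there.

### 2.2 Tools from real algebraic geometry

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. The three lemmas below are needed only for Theorem 4.5. The first is due to Scheiderer [21]; see also [11].

**Lemma 2.1.** *For a nonempty spectrahedral shadow $C$ there is a finite-dimensional space $\mathcal F$ of semialgebraic functions on $C$ such that every affine function nonnegative on $C$ is a sum of squares of elements of $\mathcal F$.*

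*Proof.* Write $C=\pi(S)$ with $S=\{y\mid\mathcal A(y)\succeq0\}$. Restrict $y$ to $\operatorname{aff}S$ and compress $\mathcal A$ to its range at a relative interior point. The inequality is then strictly feasible. If $\ell\ge0$ on $C$, semidefinite duality gives $\ell(\pi y)=\rho+\langle G,\mathcal A(y)\rangle$ with $\rho\ge0$ and $G\succeq0$. Choose a semialgebraic section $y(\cdot):C\to S$ of $\pi$, and let $\mathcal F$ be spanned by $1$ and the entries of $\mathcal A(y(\cdot))^{1/2}$. □

The Abhyankar–Jung theorem [19] states that if a monic polynomial over $\mathbb C\{\xi,z\}$ has as discriminant a monomial in $\xi$ times a unit, then its roots lie in $\mathbb C\{\xi^{1/k},z\}$ for some $k$. Here $\mathbb C\{\cdot\}$ denotes convergent power series.

**Lemma 2.2.** *Let $F_1,\dots,F_p$ be semialgebraic functions of $(s,z)\in(0,\infty)^4\times\mathbb R^l$. There are integers $R,k\ge1$, a point $z^0$ and $\eta>0$ with the following property. In the coordinates $\xi$ given by*

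$$s_1=\xi_1,\qquad s_j=s_{j-1}^R\xi_j\quad(j=2,3,4),\tag{5}$$

*each $F_i$ equals, for $0<\xi_j<\eta$ and $\|z-z^0\|<\eta$, a Laurent monomial in $\xi$ times a convergent real power series in $\xi_1^{1/k},\dots,\xi_4^{1/k}$ and $z-z^0$.*

*Proof.* By cell decomposition [4], there are polynomials $P_i(s,z,w)$, squarefree and of positive degree in $w$, and a polynomial $\Delta(s,z)\not\equiv0$, such that $F_i$ is continuous and is a root of $P_i$ wherever $\Delta\ne0$. We may assume that $\Delta$ is divisible by the leading coefficient $a_i$ and the discriminant of each $P_i$.

Take $R>\deg\Delta$. For a monomial $s^\alpha$ occurring in $\Delta$, the exponent of $\xi_i$ is $\lfloor R^{1-i}\sum_j\alpha_jR^{j-1}\rfloor$. These monomials therefore remain distinct and become totally ordered by divisibility. Hence $\Delta=\xi^\beta\Delta_1(\xi,z)$ with $\Delta_1(0,\cdot)\not\equiv0$. Choose $z^0$ with $\Delta_1(0,z^0)\neq0$. Every factor of $\Delta$ is then a monomial in $\xi$ times a unit at $(0,z^0)$.

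The Abhyankar–Jung theorem now applies to the monic equation satisfied by $a_iF_i$. For small $\eta$ its roots are distinct on the stated connected region, so the continuous function $a_iF_i$ equals one of them. That series has real coefficients because its values are real. Divide by $a_i$ and take a common $k$. □

The *Horn form*

$$h(s):=(s_1+\dots+s_5)^2-4\sum_{i=1}^5s_is_{i+1}\qquad(\text{indices modulo }5)$$

is nonnegative on $\mathbb R^5_+$ [16]. The next fact comes from [5].

**Lemma 2.3.** *For no $k\ge1$ is $h(x_1^k,\dots,x_5^k)$ a sum of squares of real polynomials.*

*Proof.* Suppose it equals $\|p(x)\|^2$, where $p$ is a vector of forms of degree $k$. On the span of $e^{i-1},e^i,e^{i+1}$ we have $\|p\|^2=(x_{i-1}^k-x_i^k+x_{i+1}^k)^2$. The projective curve $x_{i-1}^k-x_i^k+x_{i+1}^k=0$ is smooth, hence irreducible, and it has infinitely many real points. So on this span $p$ is a constant vector times $x_{i-1}^k-x_i^k+x_{i+1}^k$. Thus $p(e^{i+1})=-p(e^i)$ for all $i$. Five steps give $p(e^1)=0$, although $\|p(e^1)\|=1$. □

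## 3 Quadratic functions on polyhedra

The function $\phi$ in the next lemma is built by a Lorentzian version of McShane's extension formula [17]. Such extensions also occur in Lorentzian geometry [3].

**Lemma 3.1.** *Let $g$ be a quadratic function on an affine space whose quadratic part $q$ has at most one positive eigenvalue. Suppose $g\ge0$ on every segment with endpoints in a set $C$. Then there is $\phi:C\to\mathbb R$ with*

$$g(y)+g(y')-q(y-y')\ge2\phi(y)\phi(y')\qquad(y,y'\in C).\tag{6}$$

*Proof.* Write $q(w)=\alpha(w)^2-|w|^2$ with a linear form $\alpha$ and a Euclidean seminorm $|\cdot|$. Put $K:=\{w\mid\alpha(w)\ge|w|\}$, and $\tau:=\sqrt q$ on $K$. For $w,w'\in K$,

$$\alpha(w+w')=\sqrt{\tau(w)^2+|w|^2}+\sqrt{\tau(w')^2+|w'|^2}\ge\sqrt{(\tau(w)+\tau(w'))^2+|w+w'|^2}.$$

Hence $w+w'\in K$ and $\tau(w+w')\ge\tau(w)+\tau(w')$.

For $y,y'\in C$ and $0<\theta<1$ we have

$$0\le g((1-\theta)y+\theta y')=(1-\theta)g(y)+\theta g(y')-\theta(1-\theta)q(y-y').$$

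Dividing by $\theta(1-\theta)$ and taking the infimum over $\theta$ yields

$$q(y-y')\le\big(\sqrt{g(y)}+\sqrt{g(y')}\big)^2.\tag{7}$$

Now define

$$\phi(y):=\sup\{\tau(y-x)-\sqrt{g(x)}\mid x\in C,\ y-x\in K\}.$$

The choice $x=y$ gives $\phi(y)\ge-\sqrt{g(y)}$, and (7) gives $\phi(y)\le\sqrt{g(y)}$. So $\phi^2\le g$.

If $y'-y\in K$, superadditivity of $\tau$ gives $\phi(y')\ge\phi(y)+\tau(y'-y)$. Whenever $q(y-y')>0$, one of $\pm(y-y')$ lies in $K$. Therefore $q(y-y')\le(\phi(y)-\phi(y'))^2$ for all $y,y'\in C$. Together with $\phi^2\le g$, this proves (6). □

Call a quadratic form on $\operatorname{par}\mathcal P$ *admissible* if it is positive semidefinite, has at most one positive eigenvalue, or has index at least $d-1$.

**Theorem 3.2.** *Let $\mathcal P$ be as in (3), and let $f$ be a quadratic function whose quadratic part $q$ is admissible on $\operatorname{par}\mathcal P$. Then*

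$$f\ge0\text{ on }\mathcal P\quad\iff\quad\Gamma(f)\in\mathbb S^r_++\mathcal N.$$

*Proof.* The implication $\Leftarrow$ is immediate. Assume $f\ge0$ on $\mathcal P$.

Suppose first that $q$ is positive semidefinite, and let $\bar y$ minimize $f$ over $\mathcal P$. Then $f(y)=q(y-\bar y)+\ell(y)$, where $\ell$ is affine and, by first-order optimality, nonnegative on $\mathcal P$. Write $\ell(E(u))=\lambda^Tu$ for $\chi^Tu=1$. We have $\lambda_i\ge0$ for $i\le b$ and $\lambda_i=0$ for $i>b$. Thus $\Gamma(\ell)=\frac12(\lambda\chi^T+\chi\lambda^T)\in\mathcal N$, while $\Gamma(f-\ell)\succeq0$.

In the other two cases we first eliminate $L$. Since $f$ is bounded below on lines parallel to $L$, the form $q$ is positive semidefinite on $L$. Let $L_0$ be its null space in $L$. For $z\in L_0$, the derivative of $f$ in direction $z$ vanishes on $\mathcal P$, and hence on $\operatorname{aff}\mathcal P$. So $f$ is constant along $L_0$, and there is a $q$-orthogonal decomposition

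$$\operatorname{par}\mathcal P=L_0\oplus L_+\oplus L',\qquad L=L_0\oplus L_+,\qquad\dim L'=d,$$

with $q$ positive definite on $L_+$.

The function $g(y):=\min_{z\in L}f(y+z)$ is therefore quadratic on $\operatorname{aff}\mathcal P$, constant along $L$, and nonnegative on $\mathcal P$. Its quadratic part is that of $f$ on $L'$, extended by zero along $L$. Since $L'$ carries the whole index of $q$, this part has at most one positive eigenvalue in both cases. Also $\Gamma(f-g)\succeq0$, and the rows of $\Gamma(g)$ numbered above $b$ vanish.

Apply Lemma 3.1 to $g$ with $C=\mathcal P$. For $t>0$ put

$$(u^i,w_i):=(e^i,1)\quad(i\le a),\qquad(u^i,w_i):=(e^1+te^i,t)\quad(a<i\le b),$$

and $x_i(t):=\phi(E(u^i))/w_i$. By (4) and (6),

$$(u^i/w_i)^T\,\Gamma(g)\,(u^j/w_j)\ge x_i(t)x_j(t)\qquad(i,j\le b).$$

As $t\to\infty$, the left side tends to $\Gamma(g)_{ij}$. The cases $i=j$ show that $x(t)$ stays bounded. Let $x$ be a cluster point, padded with zeros to length $r$. Then $\Gamma(g)-xx^T\in\mathcal N$, which proves the assertion. □

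## 4 The support functionals $\sigma_{\mathcal D(\mathcal P)}$

We return to the polyhedron in (1), with generators (3). For $(X,V)\in\mathbb E$ define $\hat x\in\mathbb R^r$ and $\hat V\in\mathbb S^r$ by

$$\hat x_i:=\langle X,E_i\rangle,\qquad\hat V_{ij}:=\operatorname{tr}(E_i^TVE_j).$$

Let $\gamma(x,S):=\sup\{x^Tu-\frac12u^TSu\mid\chi^Tu=1\}$. The vector case of (2) gives

$$\gamma(x,S)=\begin{cases}\frac12\binom x1^T\begin{pmatrix}S&\chi\\\chi^T&0\end{pmatrix}^\dagger\binom x1&\text{if }S\succeq0\text{ on }\chi^\perp\text{ and }\binom x1\in\operatorname{rge}\begin{pmatrix}S&\chi\\\chi^T&0\end{pmatrix},\\+\infty&\text{else.}\end{cases}$$

Finally, put

$$\Lambda(U):=\Big(E(U\chi),\,-\tfrac12\sum_{i,j}U_{ij}E_iE_j^T\Big),\qquad\Gamma_t:=\hat V-\hat x\chi^T-\chi\hat x^T+2t\chi\chi^T.$$

Then $\Gamma_t=\Gamma(q_V-2\langle X,\cdot\rangle+2t)$, and

$$\langle(X,V),\Lambda(U)\rangle=t-\tfrac12\langle\Gamma_t,U\rangle\qquad(U\in\mathcal U).\tag{8}$$

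**Theorem 4.1.** *If $q_V$ is admissible on $\operatorname{par}\mathcal P$, then for every $X$*

$$\sigma_{\mathcal D(\mathcal P)}(X,V)=\min_{N\in\mathcal N}\gamma(\hat x,\hat V-N)=\sup_{U\in\mathcal U}\langle(X,V),\Lambda(U)\rangle.\tag{9}$$

*This is the case whenever the index $\nu$ of $V$ on $\ker A$ satisfies $\nu=0$ or $m\nu\ge c-1$. Formula (9) holds on all of $\mathbb E$ if*

$$c\le m+1\quad\text{or}\quad d\le2.\tag{10}$$

*Proof.* By homogeneity and continuity,

$$\gamma(\hat x,\hat V-N)\le t\iff\Gamma_t-N\succeq0.\tag{11}$$

If $E(u)\in\mathcal P$ is represented as in (3), then $uu^T\in\mathcal U$ and $\Lambda(uu^T)=(E(u),-\frac12E(u)E(u)^T)$. Thus $\mathcal D(\mathcal P)\subset\Lambda(\mathcal U)$. Since $\langle N,U\rangle\ge0$ on $\mathcal N\times\mathcal U$, (8) and (11) give

$$\sigma_{\mathcal D(\mathcal P)}(X,V)\le\sup_{U\in\mathcal U}\langle(X,V),\Lambda(U)\rangle\le\gamma(\hat x,\hat V-N)\qquad(N\in\mathcal N).$$

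This settles the case of an infinite value. If $t:=\sigma_{\mathcal D(\mathcal P)}(X,V)$ is finite, then $q_V-2\langle X,\cdot\rangle+2t\ge0$ on $\mathcal P$. Theorem 3.2 supplies $N\in\mathcal N$ with $\Gamma_t-N\succeq0$, and (9) follows from (11).

On $\{Z\mid AZ=0\}$ the form $q_V$ is a direct sum of $m$ copies of $V$ on $\ker A$, so its index is $m\nu$. The subspace $\operatorname{par}\mathcal P$ has codimension $c-d$ there. Hence $q_V$ is positive semidefinite on $\operatorname{par}\mathcal P$ if $\nu=0$, and its index there is at least $m\nu-(c-d)\ge d-1$ if $m\nu\ge c-1$. When $c\le m+1$, one of these alternatives holds for every $V$. When $d\le2$, every form is admissible by definition. □

If $\mathcal P$ is an affine manifold, then $d=0$, we can take $a=b=1$, and $N=0$ is optimal. So (9) is a closed form for arbitrary linear equations, and it agrees with (2) when $I=\emptyset$.

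**Proposition 4.2.** *Under (10), $\overline{\operatorname{conv}}\,\mathcal D(\mathcal P)=\Lambda(\mathcal U)$.*

*Proof.* By (9), the two convex sets have the same support functional. It remains to show that $\Lambda(\mathcal U)$ is closed. For this it suffices that $U_j\in\mathcal U$ is bounded whenever $\Lambda(U_j)$ is.

Otherwise, normalization produces $U\ne0$ with $U\succeq0$, $U_{ij}\ge0$ for $i,j\le b$, $\chi^TU\chi=0$ and $\sum_{i,j}U_{ij}\langle E_i,E_j\rangle=0$. Every column $u$ of $U$ then satisfies $\chi^Tu=0$ and $E(u)=0$.

For one of the first $b$ columns we have $u_1,\dots,u_b\ge0$. This forces $u_1=\dots=u_a=0$ and $\sum_{a<i\le b}u_iE_i\in L$. The lineality space is a face of the recession cone and $E_i\notin L$ for $a<i\le b$, so these coefficients vanish too. Linear independence of $E_{b+1},\dots,E_r$ gives $u=0$. By symmetry the first $b$ rows of $U$ vanish, and the same independence shows that the remaining columns vanish. This is a contradiction. □

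**Theorem 4.3.** *Assume (10). Then $\operatorname{dom}\partial\sigma_{\mathcal D(\mathcal P)}=\operatorname{dom}\sigma_{\mathcal D(\mathcal P)}$. Let $(X,V)$ be a point of this set, let $t:=\sigma_{\mathcal D(\mathcal P)}(X,V)$, and let $N$ be any minimizer in (9). Then*

$$\partial\sigma_{\mathcal D(\mathcal P)}(X,V)=\{\Lambda(U)\mid U\in\mathcal U,\ \langle N,U\rangle=0,\ (\Gamma_t-N)U=0\}.$$

*Proof.* The subdifferential is the set of maximizers of $\langle(X,V),\cdot\rangle$ over the closed convex hull [20, Cor. 23.5.3]. It is nonempty by the Frank–Wolfe theorem. By Proposition 4.2 and (8), the maximizers are the points $\Lambda(U)$ with

$$0=\langle\Gamma_t,U\rangle=\langle\Gamma_t-N,U\rangle+\langle N,U\rangle.$$

Both summands are nonnegative, and $\Gamma_t-N\succeq0$ by (11). The formula follows. □

Differentiability can be settled for every closed set $\mathcal M$, with $\mathcal D(\mathcal M)$ defined in the same way. The necessity proof adapts the standard argument for the convexity of Chebyshev sets, cf. [6].

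**Theorem 4.4.** *Let $\mathcal M\subset\mathbb R^{n\times m}$ be nonempty and closed, and put*

$$\mathcal V:=\{V\in\mathbb S^n\mid q_V(Z)>0\ \ \forall Z\in\mathcal M^\infty\setminus\{0\}\}.$$

*a) The interior of $\operatorname{dom}\sigma_{\mathcal D(\mathcal M)}$ is $\mathbb R^{n\times m}\times\mathcal V$. At a point of this set, $\sigma_{\mathcal D(\mathcal M)}$ is differentiable if and only if $\langle X,\cdot\rangle-\frac12q_V$ has a unique maximizer $Y$ over $\mathcal M$. The gradient is then $(Y,-\frac12YY^T)$.*

*b) The functional is continuously differentiable on the whole interior if and only if $\mathcal M$ is convex and $q_V$ is positive definite on $\operatorname{par}\mathcal M$ for every $V\in\mathcal V$.*

*Proof.* a) The set $\mathcal V$ is open and contains the identity. If $V\in\mathcal V$, the objective tends to $-\infty$ at infinity in $\mathcal M$, uniformly for data near $(X,V)$. So locally $\sigma_{\mathcal D(\mathcal M)}$ is the support functional of a compact part of the graph. It is finite there, and its subdifferential is the convex hull of the maximizing graph points. This gives the differentiability criterion. If $V\notin\mathcal V$, the value at $(X,V-\varepsilon I_n)$ is $+\infty$ for every $\varepsilon>0$.

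b) Under the stated conditions the objective is strictly concave on $\mathcal M$, so a) gives differentiability. The gradient is continuous by [20, Cor. 25.5.1].

Conversely, fix $V\in\mathcal V$, and let $f:=\frac12q_V$ on $\mathcal M$ and $f:=+\infty$ elsewhere. Then $f^*=\sigma_{\mathcal D(\mathcal M)}(\cdot,V)$ is finite and differentiable. For $Y\in\operatorname{ri}\operatorname{dom}f^{**}$ choose $X\in\partial f^{**}(Y)$. Then $Y=\nabla f^*(X)$ is the maximizer in a), so $Y\in\mathcal M$ and $f(Y)=f^{**}(Y)$.

Thus $\operatorname{ri}\operatorname{dom}f^{**}\subset\mathcal M\subset\operatorname{dom}f^{**}$. As $\mathcal M$ is closed, it is convex. Moreover, $q_V$ is convex on $\operatorname{ri}\mathcal M$, hence positive semidefinite on $\operatorname{par}\mathcal M$. Since $\mathcal V$ is open, the same holds for $V-\varepsilon I_n$ with small $\varepsilon>0$, which gives definiteness. □

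If (1) has at most $m$ inequalities, or if $c<m$, then for each $v\in\ker A$ there is $z\ne0$ with $vz^T\in\mathcal P^\infty$. In these cases $\mathcal V$ consists of the matrices that are positive definite on $\ker A$, and the smoothness statement of [9] carries over unchanged. It fails for a simplex with $m+1$ facets in $\mathbb R^{1\times m}$, although (9) still holds there.

We now show that the bound $m+1$ cannot be raised, even by a different semidefinite formula. The method follows [21] and [5]. The theorem of [5] does not apply directly, since the forms that arise here have restricted inertia and depend nonlinearly on $V$.

**Theorem 4.5.** *Let $m\ge2$, $n=m(m+2)$ and $(A,B)=(0,0)$. Split $Y$ into row blocks $Y_1,\dots,Y_m\in\mathbb R^{(m+2)\times m}$, and define*

$$\Phi Y:=\sum_{j=1}^mY_je^j\in\mathbb R^{m+2},\qquad\mathcal P:=\{Y\mid\Phi Y\in\mathbb R^4_+\times\{0\}^{m-2}\}.$$

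*Then $c=m+2$, and neither $\overline{\operatorname{conv}}\,\mathcal D(\mathcal P)$ nor $\operatorname{epi}\sigma_{\mathcal D(\mathcal P)}$ is a spectrahedral shadow.*

*Proof.* The map $\Phi$ is onto and $L=\ker\Phi$, so $c=m+2$. The hull is an affine slice of the polar cone of the epigraph. Polars and slices of spectrahedral shadows are spectrahedral shadows [18], so it suffices to treat the hull. Suppose that it is one.

Let $\mathcal Q$ be the set of functions $q_V+\langle X,\cdot\rangle+t$ that are nonnegative on $\mathcal P$. For $s\in\mathbb R^4$, let $Js$ have first column $(s,0)$ and all other columns zero. Each $Y\in\mathcal P$ is uniquely $Js+Z$ with $s\ge0$ and $Z\in L$.

For a positive diagonal matrix $D$ of order $m+2$, put $\tilde D:=I_m\otimes D$. Since $\Phi\tilde DY=D\Phi Y$, the map $\tilde D$ preserves $\mathcal P$ and $L$. Choose linear coordinates $z$ on $L$ in which every $\tilde D$ multiplies each coordinate by a fixed diagonal entry of $D$. Note that $\mathcal Q$ is invariant under the substitutions $Y\mapsto\tilde D^{-1}(Y-Z^0)$ with $Z^0\in L$.

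*Step 1. There is $k\ge1$ such that, for $s>0$, every $f\in\mathcal Q$ is a sum of squares of polynomials in $s_1^{\pm1/k},\dots,s_4^{\pm1/k}$ and $z$.*

By Lemma 2.1, all $f\in\mathcal Q$ are sums of squares from one finite-dimensional space of semialgebraic functions on $\mathcal P$. Expand these functions by Lemma 2.2, and let $Z^0\in L$ have coordinates $z^0$.

Put $\omega_j:=1+R+\dots+R^{j-1}$ for $j\le4$, $\omega_j:=1$ for $j>4$, and $D_\theta:=\operatorname{diag}(\theta^{\omega_j})$. By (5), the map $Y\mapsto Z^0+\tilde D_\theta Y$ multiplies each $\xi_j$ by $\theta$ and sends each $z_i$ to $z_i^0+\theta^{\omega_{j(i)}}z_i$ for some $j(i)$. Give $\xi_j$ weight $1$ and $z_i-z^0_i$ weight $\omega_{j(i)}$.

Filter our space of series by lowest weight and choose a basis $F_1,\dots,F_p$ adapted to the filtration. Let $\rho_i$ be the lowest weight of $F_i$. All variable weights are positive, so each lowest-weight part has finitely many terms. Hence

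$$F_i^\theta(Y):=\theta^{-\rho_i}F_i(Z^0+\tilde D_\theta Y)\ \longrightarrow\ F_i^0(Y)\qquad(\theta\downarrow0),$$

uniformly on a fixed compact box $\mathcal B\subset\{s>0\}$ with nonempty interior in the variables $(s,z)$. The limits $F_i^0$ are linearly independent polynomials in $\xi^{\pm1/k}$ and $z$. By (5), they are polynomials in $s^{\pm1/k}$ and $z$.

Given $f\in\mathcal Q$, write $f(\tilde D_\theta^{-1}(\cdot-Z^0))\in\mathcal Q$ as a sum of squares and substitute back. For small $\theta$ we obtain $S_\theta\succeq0$ with $f=(F^\theta)^TS_\theta F^\theta$ on $\mathcal B$. Integration gives

$$\int_{\mathcal B}f=\Big\langle S_\theta,\int_{\mathcal B}F^\theta(F^\theta)^T\Big\rangle.$$

The last integral tends to a positive definite matrix, so $S_\theta$ is bounded. A cluster point $S\succeq0$ satisfies $f=(F^0)^TSF^0$ on $\mathcal B$, and by analyticity wherever $s>0$.

*Step 2. For $\varepsilon>0$ let $g_\varepsilon(s):=h(s,1)+2\varepsilon(s_1s_3+s_2s_4)$. There are $f_\varepsilon\in\mathcal Q$ and a linear map $K$ with $\Phi Ks=(s,0)$ and $f_\varepsilon(Ks)=g_\varepsilon(s)$.*

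Write $g_\varepsilon(s)=s^TQ_\varepsilon s+2\ell^Ts+1$, where

$$Q_\varepsilon=\begin{pmatrix}1&-1&1+\varepsilon&1\\-1&1&-1&1+\varepsilon\\1+\varepsilon&-1&1&-1\\1&1+\varepsilon&-1&1\end{pmatrix}.$$

On the invariant subspaces of vectors $(x,y,y,x)$ and $(x,y,-y,-x)$, this matrix acts as

$$\begin{pmatrix}2&\varepsilon\\\varepsilon&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&-2-\varepsilon\\-2-\varepsilon&2\end{pmatrix}.$$

Both determinants are negative. So $Q:=\operatorname{diag}(Q_\varepsilon,-I_{m-2})$ is nonsingular of index $m$, and we can write $Q^{-1}=P-\sum_{j=1}^mw_jw_j^T$ with $P\succ0$. Stack the $w_j$ into $w\in\mathbb R^n$ and put

$$T:=\tfrac1mI_m\otimes P-ww^T.$$

The diagonal blocks of $T$ sum to $Q^{-1}$, which means that $\Phi T\Phi^*=Q^{-1}$. In particular, $T$ is not positive semidefinite. It is positive definite on $w^\perp$, so it is nonsingular of index one. With $V:=T^{-1}$, the form $q_V$ is nondegenerate of index $m$.

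The range of $T\Phi^*$ is a $q_V$-orthogonal complement of $L$, and $q_V(T\Phi^*\mu)=\mu^TQ^{-1}\mu$. This complement carries the whole index, so $q_V$ is positive definite on $L$. Define

$$Ks:=T\Phi^*Q\binom s0,\qquad f_\varepsilon(Y):=q_V(Y)+2\binom\ell0^T\Phi Y+1.$$

Then $\Phi Ks=(s,0)$, and $f_\varepsilon(Ks+Z)=g_\varepsilon(s)+q_V(Z)\ge0$ for $s\ge0$ and $Z\in L$.

*Step 3. Conclusion.*

The $z$-coordinates of $Ks$ are linear in $s$. By Steps 1 and 2, $g_\varepsilon(x_1^k,\dots,x_4^k)$ is a sum of squares of Laurent polynomials, with $k$ independent of $\varepsilon$. Terms of extreme degree cannot cancel in a sum of real squares. The summands are therefore squares of polynomials of degree at most $k$.

The cone of such sums of squares is closed. Letting $\varepsilon\downarrow0$ and homogenizing shows that $h(x_1^k,\dots,x_5^k)$ is a sum of squares. This contradicts Lemma 2.3. □

**Corollary 4.6.** *Let $m\ge2$ and $c_0\ge0$. The set $\overline{\operatorname{conv}}\,\mathcal D(\mathcal P)$ is a spectrahedral shadow for all $n$ and all nonempty polyhedra (1) of rank at most $c_0$ if and only if $c_0\le m+1$.*

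*Proof.* Combine Proposition 4.2 and Theorem 4.5. □

## 5 Applications

### 5.1 The optimal value function

Taking $m=1$ in Theorem 4.1 gives an exactness result with no restriction on the dimension.

**Corollary 5.1.** *Let $\mathcal P\subset\mathbb R^n$ be a nonempty polyhedron, and let $V$ have at most one positive eigenvalue on $\operatorname{par}\mathcal P$. Then*

$$\inf_{y\in\mathcal P}\{\tfrac12y^TVy-x^Ty\}=\inf_{U\in\mathcal U}\{\tfrac12\langle\hat V,U\rangle-\hat x^TU\chi\}=-\min_{N\in\mathcal N}\gamma(\hat x,\hat V-N).$$

On the unit simplex this is exactness of the doubly nonnegative relaxation. The convex and concave cases are known; see [14] for these and other exact classes.

Two positive eigenvalues cannot be allowed. The matrix of $h$ has eigenvalues $1\pm\sqrt5$, each twice, on the subspace parallel to the simplex, and the minimum of $h$ on the simplex is zero. The formula would make this matrix a sum of a positive semidefinite and a nonnegative matrix, contradicting Lemma 2.3 with $k=2$.

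### 5.2 Multipliers for $m+1$ inequalities

For independent inequalities, the generators can be removed from the statement.

**Corollary 5.2.** *Suppose (1) has $c\le m+1$ inequalities whose linear parts are independent on $\{Z\mid AZ=0\}$. Put $s_0:=1$ and $s_i(Y):=\beta_i-\langle G_i,Y\rangle$. A function $f=q_V+\langle X,\cdot\rangle+t$ is nonnegative on $\mathcal P$ if and only if there are $N_{ij}\ge0$ with*

$$f(Y)\ge\sum_{i,j=0}^cN_{ij}s_i(Y)s_j(Y)\qquad\text{whenever }AY=B.$$

*Proof.* In (3), take one point at which $s_1,\dots,s_c$ vanish, and $c$ directions dual to their linear parts. Then $(u_1,\dots,u_b)=(s_0,\dots,s_c)$. The form $q_V$ is admissible by Theorem 4.1, so Theorem 3.2 applies. □

### 5.3 A formula over pairs of points

Lemma 3.1 also applies to nonpolyhedral sets. The resulting formula reflects the classical link between negative eigenvalues and active constraints [15].

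**Corollary 5.3.** *Let $C\subset\{Y\mid AY=B\}$ be nonempty and compact, and let $L$ be a subspace of codimension at most $m+1$ in $\{Z\mid AZ=0\}$. Suppose $q_V$ is positive definite on $L$ and $V$ is not positive semidefinite on $\ker A$. For $E,E'\in C$ put*

$$p(E):=\sigma_{\mathcal D(E+L)}(X,V),\qquad\delta(E,E'):=\tfrac12\min_{Z\in L}q_V(E-E'+Z).$$

*Then $\sigma_{\mathcal D(L+\operatorname{conv}C)}(X,V)$ is the maximum over $E,E'\in C$ of*

$$\begin{cases}\dfrac{p+p'}2+\dfrac\delta4+\dfrac{(p-p')^2}{4\delta}&\text{if }\delta>|p-p'|,\\[2mm]\max\{p,p'\}&\text{else,}\end{cases}$$

*where $p=p(E)$, $p'=p(E')$ and $\delta=\delta(E,E')$.*

*Proof.* The function $p$ extends by the same formula to a quadratic function on $\{Y\mid AY=B\}$, and the displayed expression is its maximum on $[E,E']$. Let $t$ be the largest of these values. Modulo $L$, the quadratic part of $g:=t-p$ has index at least $m$ on a space of dimension at most $m+1$. So it has at most one positive eigenvalue. For a convex combination of points $E_i\in C$, Lemma 3.1 and polarization give

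$$g\Big(\sum_i\lambda_iE_i\Big)\ge\Big(\sum_i\lambda_i\phi(E_i)\Big)^2\ge0.$$

Hence $t$ is the maximum of $p$ on $\operatorname{conv}C$. □

## 6 Final Remarks

The bordered matrix formula of [9] extends, after a nonnegative correction, to all polyhedra of rank at most $m+1$. For $m\ge2$, no larger bound on the rank guarantees a semidefinite representation.

Three limitations should be kept in mind. First, the size of (9) depends on the number of generators, which may be exponential in the number of inequalities. Second, Theorem 4.5 is a worst-case statement, and particular polyhedra of larger rank, such as those with $d\le2$, still have a semidefinite hull. Third, representability in rank at most three is already accessible by the triangulation method of [1]. Thus $m=1$ is exceptional, and the positive half of Corollary 4.6 goes beyond that method for $m\ge3$.
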